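# Third- and Fourth-Order Directional Derivatives of Value Functions in Parametric Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many directional derivatives the value function of a nonlinear program has when the perturbed solutions exist and stay bounded, and the relaxed directional Mangasarian–Fromovitz condition and the strong second-order sufficient condition hold at all unperturbed solutions. We prove that these hypotheses give a third derivative for $C^3$ data, and need not give a fourth even for polynomial data. Under an additional invariance condition on the multipliers, which follows from linear independence or from a constant rank condition, $C^4$ data give a fourth derivative and an explicit formula for the third. A fifth derivative may then fail to exist. We also determine all triples of functions of the direction that occur as the first three derivatives when the data are $C^3$ and the basic hypotheses hold in every direction.

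**Keywords** Nonlinear programming · Value function · Constraint qualifications · Higher-order directional derivatives · Semialgebraic functions

**Mathematical Subject Classification** 90C31 · 49J52 · 14P10

## 1 Introduction

The value function of a parametric program is usually nonsmooth, and much of sensitivity analysis is concerned with its expansions along rays [1–6]. Shapiro [4] and Auslender and Cominetti [5] obtained the first two terms under the Mangasarian–Fromovitz condition, or its directional version, combined with a strong second-order sufficient condition. Further second-order results are given in [6–8]. More recent work treats general set constraints at the first order [9] and strongly stable solutions at the second order [10].

Bondarevsky, Leschov and Minchenko [7] weakened the directional Mangasarian–Fromovitz condition to a constant rank condition $RMF_{\bar x}$ on the essentially active constraints. Following Demyanov [1], they calculate derivatives by minimizing successively over linearized sets. Under $RMF_{\bar x}$ and the second-order condition, they obtain the first derivative and the lower second derivative. For the existence of the second derivative, they impose a further family of rank conditions, $URMF_{\bar x}$. This suggests that each new order of differentiability has to be paid for by new rank conditions. It leads to a question that we have not found in the literature: *how many derivatives does a given condition of this kind provide?*

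We show that the hypotheses of [7, Theorem 4.1] already provide three derivatives when the data are $C^3$. They need not provide four, even together with $URMF_{\bar x}$, and the natural continuation of the formulas in [7] can give a wrong value for the third. Now impose the rank condition also on the constraints that are essentially active on the *optimal face* of the linearized problem. Then, for $C^4$ data, the continued formula is correct and a fourth derivative exists. Linear independence of the gradients gives no further derivative.

We also describe the first three derivatives as functions of a unit direction. The first is continuous and piecewise linear, the second is semialgebraic and Lipschitz on each cone of a polyhedral partition, and the third is semialgebraic and bounded. Every such triple occurs.

Several of our tools are borrowed. Expansions of analytic programs in fractional powers were studied in [11]; the point here is that low fractional powers cannot occur. The estimate of solutions in Lemma 2.2 is a uniform version of an argument from [4]. The use of polyhedral stationary sets in Sect. 4 follows an idea of Robinson [12].

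The paper is arranged as follows. Section 2 reduces the problem to an exact penalty, with constants independent of the direction. Section 3 treats the third derivative, and Sect. 4 the fourth. Section 5 constructs problems with prescribed derivatives.

## 2 Relaxed Directional Mangasarian–Fromovitz Condition and Exact Penalties

For $x\in\mathbb R^n$, consider the problem $P(x)$:
$$
f(x,y)\to\inf_y,\qquad y\in F(x)=\{y\in\mathbb R^m: h_i(x,y)\le0\ \ i\in I,\ \ h_i(x,y)=0\ \ i\in I_0\}.
$$
The index sets are finite and all data are at least $C^2$. Let $\varphi(x)$ be the optimal value and $\omega(x)$ the solution set. Fix $x^0$, and write $z=(x,y)$, $z^0=(x^0,y^0)$, $\bar z=(\bar x,\bar y)$. We use the maximum norm $|\cdot|$ and set $\mathbb S=\{x:|x|=1\}$.

The function $\varphi$ *has $k$ derivatives at $x^0$ in the direction* $\bar x$ iff there are finite numbers $\varphi^{(j)}(x^0;\bar x)$ such that
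$$
\varphi(x^0+t\bar x)=\varphi(x^0)+\sum_{j=1}^k\frac{t^j}{j!}\varphi^{(j)}(x^0;\bar x)+o(t^k),\qquad t\downarrow0 .
$$
By homogeneity, it suffices to consider $\bar x\in\mathbb S$.

Let $I(z^0)$ be the set of active inequalities, $L(z,\lambda)=f(z)+\langle\lambda,h(z)\rangle$ the Lagrange function, and $\Lambda(z^0)$ the set of Lagrange multipliers. Put
$$
\Gamma(z^0;\bar x)=\{\bar y:\langle\nabla h_i(z^0),\bar z\rangle\le0\ \ i\in I(z^0),\ \ \langle\nabla h_i(z^0),\bar z\rangle=0\ \ i\in I_0\},
$$
$$
D(z^0)=\{\bar y\in\Gamma(z^0;0):\langle\nabla_yf(z^0),\bar y\rangle\le0\}.
$$
If $\Gamma(z^0;\bar x)$ and $\Lambda(z^0)$ are nonempty, linear programming duality gives
$$
\alpha_1(\bar x):=\min_{\bar y\in\Gamma(z^0;\bar x)}\langle\nabla f(z^0),\bar z\rangle=\max_{\lambda\in\Lambda(z^0)}\langle\nabla_xL(z^0,\lambda),\bar x\rangle .
$$
Denote the solution sets of these two programs by $\Gamma^*(z^0;\bar x)$ and $\Lambda^2(z^0;\bar x)$.

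An index $i\in I(z^0)$ is *essentially active* on a set of vectors $\bar y$ iff $\langle\nabla h_i(z^0),\bar z\rangle=0$ throughout that set. Let $I^a(z^0,\bar x)$ and $I^*(z^0,\bar x)$ consist of the indices essentially active on $\Gamma(z^0;\bar x)$ and on $\Gamma^*(z^0;\bar x)$, respectively. We omit the arguments of these sets when no confusion can arise.

**Definition 2.1** ([4,7]) The condition $RMF_{\bar x}$ holds at $z^0$ iff $\Gamma(z^0;\bar x)\ne\varnothing$ and the vectors
$$
\begin{pmatrix}\nabla_yh_i(z)\\ \langle\nabla_xh_i(z),\bar x\rangle\end{pmatrix},\qquad i\in I_0\cup I^a(z^0,\bar x),\tag{1}
$$
have constant rank near $z^0$. The condition $SSOSC_{\bar x}$ holds at $z^0$ iff $\Lambda(z^0)\neq\varnothing$ and
$$
\sup_{\lambda\in\Lambda^2(z^0;\bar x)}\langle\bar y,\nabla^2_{yy}L(z^0,\lambda)\bar y\rangle>0\quad\text{for all }\bar y\in D(z^0)\setminus\{0\}.
$$

The Mangasarian–Fromovitz constraint qualification ($MFCQ$) implies $RMF_{\bar x}$ and $URMF_{\bar x}$ in every direction [7]. Note that $SSOSC_{\bar x}$ involves only the cone $D(z^0)$, and not its linear span.

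**Definition 2.2** A direction $\bar x\ne0$ is *regular* iff

1. the sets $\omega(x^0+t\bar x)$ are nonempty and uniformly bounded for small $t\ge0$;
2. $RMF_{\bar x}$ and $SSOSC_{\bar x}$ hold at $(x^0,y^0)$ for every $y^0\in\omega(x^0)$.

These are the hypotheses of [7, Theorem 4.1].

When working near a fixed $z^0$, we use the following *local conventions*. We shift the data so that $z^0=0$ and $f(0)=0$, discard the inactive constraints, and replace each equality by two inequalities. The constraints then read $h_i\le0$, $i=1,\dots,N$, with $h_i(0)=0$. This does not change $F$ near $z^0$, the linearized sets, or the functions $L(\cdot,\lambda)$ obtained from $\lambda\in\Lambda$ or $\lambda\in\Lambda^2$. We put
$$
h_0=f,\qquad A_i=\nabla_yh_i(0),\qquad \rho(z)=\max\{0,h_1(z),\dots,h_N(z)\}.
$$

We use three known results.

- *Hoffman's lemma* [13]. The distance from a point to the solution set of a consistent finite linear system is at most a constant times the largest violation. The constant depends only on the matrix of the system.
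- Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic, and a bounded semialgebraic function of $t>0$ has a limit as $t\downarrow0$ [14].
- Suppose $RMF_{\bar x}$ holds at $z^0=0$. Then the system defining $Z=\{(t,y):t\ge0,\ y\in F(t\bar x)\}$ satisfies the relaxed Mangasarian–Fromovitz constraint qualification at the origin [7, proof of Lemma 3.2]. Hence, by [15,16], there is $c>0$ such that, for $(t,y)$ near the origin with $t\ge0$,
$$
d((t,y),Z)\le c\,\rho(t\bar x,y).\tag{2}
$$

The bound (2) allows $t$ to move, and its constant depends on $\bar x$. The first lemma removes both defects.

**Lemma 2.1** *Under the local conventions, there is $\kappa>0$, depending only on $A_1,\dots,A_N$, with the following property. If $RMF_{\bar x}$ holds and $R>0$, then, for all small $t>0$,*
$$
d(y,F(t\bar x))\le\kappa\,\rho(t\bar x,y)\qquad\text{whenever }|y|\le Rt .
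$$

*Proof* Write $H(t,y)=(h_i(t\bar x,y))_{i=1}^N$, and let $A$ be the matrix with rows $A_1,\dots,A_N$. Fix $R'>R$. Let $|y|\le R't$ and $\rho=\rho(t\bar x,y)>0$. The constants in the $O$-terms below may depend on $\bar x$ and $R'$. We claim that, componentwise,
$$
H(t,y)+Ad\le O(t\rho)\quad\text{for some }d\in\mathbb R^m.\tag{3}
$$
If $c\rho\ge t/2$, take $d=t\bar y-y$ with a fixed $\bar y\in\Gamma$. The left side of (3) is then at most $O(t^2)=O(t\rho)$.

If $c\rho<t/2$, use (2) to find $\zeta'=(t',y')\in Z$ within $c\rho$ of $\zeta=(t,y)$. Put $\mu=t/t'=1+O(\rho/t)$ and $d=\mu y'-y$, so that $(0,d)=(\zeta'-\zeta)+(\mu-1)\zeta'$. We have
$$
H(\zeta)+\nabla H(0)(\zeta'-\zeta)=H(\zeta')+O(t\rho),\qquad \nabla H(0)\zeta'=H(\zeta')+O(t^2).
$$
Therefore $H(\zeta)+Ad=\mu H(\zeta')+O(t\rho)$, which proves (3).

By Hoffman's lemma, (3) has a solution with $|d|\le\kappa\rho/2$, where $\kappa$ depends only on $A$. For this solution and small $t$,
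$$
\rho(t\bar x,y+d)=O(t\rho)\le\rho/2.
$$
Start from $|y|\le Rt$, where $\rho\le c_1t$, and iterate. With $R'=R+\kappa c_1$, all iterates stay in $\{|y|\le R't\}$. They converge to a feasible point within $\kappa\rho$ of the starting point. □

**Lemma 2.2** *Suppose that a regular direction exists. Then $\omega(x^0)$ is finite. For each $y^0\in\omega(x^0)$, under the local conventions, there are $\delta,R,K>0$ such that the following hold for every regular $\bar x\in\mathbb S$, every fixed $R'\ge R$ and all small $t>0$.*

1. *The minimum*
$$\varphi_{y^0}(t):=\min\{f(t\bar x,y):y\in F(t\bar x),\ |y|\le\delta\}$$
*is attained, and only at points with $|y|\le Rt$. Moreover, $\varphi_{y^0}(t)=t\alpha_1(\bar x)+O(t^2)$.*
2. *One has*
$$
\varphi_{y^0}(t)=\min_{|y|\le R't}\,[f+K\rho](t\bar x,y).\tag{4}
$$

*In the original coordinates, for small $t$,*
$$
\varphi(x^0+t\bar x)=\varphi(x^0)+\min_{y^0\in\omega(x^0)}\varphi_{y^0}(t).\tag{5}
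$$

*Proof* A fixed multiplier bounds $\alpha_1(\bar x)$ from below, uniformly in regular $\bar x\in\mathbb S$. Hoffman's lemma gives a uniformly bounded point of $\Gamma$, hence a uniform upper bound on $\alpha_1(\bar x)$. Applying it again, we find a uniformly bounded $\bar y\in\Gamma^*$. Apply Lemma 2.1 to $t\bar y$. For small $t$, we obtain $y\in F(t\bar x)$ with $|y|=O(t)$ and
$$
f(t\bar x,y)\le t\alpha_1(\bar x)+C_1t^2,\tag{6}
$$
where $C_1$ does not depend on $\bar x$.

We claim that there are $\delta$ and $R$ such that $|y|\le Rt$ whenever $\bar x\in\mathbb S$ is regular, $0\le t\le\delta$, $|y|\le\delta$, $y\in F(t\bar x)$ and (6) holds. Otherwise, there are such points $z^k=(t_k\bar x^k,y^k)\to0$ with $|y^k|>kt_k$. Passing to a subsequence, we have $y^k/|y^k|\to d\in D(z^0)$. We may also assume that the face $\Lambda^2(z^0;\bar x^k)$ of the polyhedron $\Lambda$ does not depend on $k$. For each $\lambda$ in this face,
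$$
f(z^k)\ge L(z^k,\lambda)=t_k\alpha_1(\bar x^k)+\tfrac12\langle z^k,\nabla^2L(0,\lambda)z^k\rangle+o(|z^k|^2).
$$
Together with (6), this gives $\langle d,\nabla^2_{yy}L(0,\lambda)d\rangle\le0$, contrary to $SSOSC_{\bar x^k}$.

The claim and the inequality $f\ge L(\cdot,\lambda)$, $\lambda\in\Lambda^2$, on feasible points prove the first assertion. For $t=0$, the claim shows that $y^0$ is isolated in the compact set $\omega(x^0)$. Hence this set is finite.

Choose $K$ larger than $\kappa$ times a local Lipschitz constant of $f$. By Lemma 2.1, the left side of (4) does not exceed the right side. The first assertion gives the opposite inequality.

Finally, by (6) and boundedness, solutions of $P(x^0+t\bar x)$ accumulate only at $\omega(x^0)$ as $t\downarrow0$. This proves (5). □

**Remark 2.1** The function $f+K\rho$ is the maximum of $g_0=f$ and $g_i=f+Kh_i$, $i=1,\dots,N$. For $C^k$ data, replacing each $g_j$ by its Taylor polynomial of degree $k$ changes the minimum in (4) by $o(t^k)$. Thus $\varphi_{y^0}$ differs by $o(t^k)$ from a semialgebraic function of $t$.

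## 3 Third-Order Derivatives of the Value Function

A *cell* of a finite family of linear forms is a nonempty set obtained by prescribing the sign ($+$, $-$ or $0$) of each form.

**Definition 3.1** A triple $(p_1,p_2,p_3)$ of semialgebraic functions on $\mathbb S$ is *admissible* iff

1. $p_1$ is continuous and $p_3$ is bounded;
2. there is a finite family of linear forms such that, on $\sigma\cap\mathbb S$ for each cell $\sigma$, the function $p_1$ coincides with a linear function and $p_2$ is Lipschitz.

**Lemma 3.1** *Let $g_0,\dots,g_N$ be $C^3$ functions vanishing at the origin, and let $R>0$. There is an admissible triple such that, for each $\theta\in\mathbb S$,*
$$
\min_{|y|\le Rt}\max_jg_j(t\theta,y)=tp_1(\theta)+t^2p_2(\theta)+t^3p_3(\theta)+o(t^3).
$$

*Proof* Let $a_j,q_j,c_j$ be the Taylor terms of $g_j$ of degrees one, two and three. The left side equals $t\mu(t,\theta)+o(t^3)$, where
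$$
\mu(t,\theta)=\min_{|u|\le R}\max_j\,[a_j+tq_j+t^2c_j](\theta,u).
$$
For $b\in\mathbb R^{N+1}$, consider the linear program
$$
U(x,b)=\min_{|u|\le R|x|}\max_j\,[a_j(x,u)+b_j],
$$
with solution set $S(x,b)$. The function $U$ is continuous, positively homogeneous and piecewise linear. The set $S(x,b)$ is a nonempty polyhedron with a fixed matrix and a right-hand side that is Lipschitz in $(x,b)$. By Hoffman's lemma, $S$ is Lipschitz in the Hausdorff distance. Put $p_1(x)=U(x,0)$.

Choose linear forms $\ell_k(x,b)$ such that $U$ is linear on each of their cells. Let $\sigma$ be a cell of the forms $\ell_k(x,0)$. For $x\in\sigma$ and small $b$, the signs of $\ell_k(x,b)$ are determined by $\sigma$ and the signs of $\ell_k(0,b)$. By continuity of $U$, it follows that
$$
U(x,b)=p_1(x)+W_\sigma(b)\qquad\text{for }x\in\sigma,\ |b|<\varepsilon(x),\tag{7}
$$
where $W_\sigma$ is positively homogeneous and independent of $x$. Like $U(x,\cdot)$, it is Lipschitz with constant one. Write $q=(q_j)$ and define
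$$
p_2(\theta)=\min_{u\in S(\theta,0)}W_\sigma(q(\theta,u)),\qquad\theta\in\sigma\cap\mathbb S .
$$
This function is Lipschitz on $\sigma\cap\mathbb S$. We claim that, for all $t$ below a threshold depending on $\theta$,
$$
|\mu(t,\theta)-p_1(\theta)-tp_2(\theta)|\le Ct^2.\tag{8}
$$
Here and below, $C$ denotes constants independent of $\theta$.

Let $u_t$ attain $\mu(t,\theta)$. Then $a_j(\theta,u_t)\le p_1(\theta)+Ct$ for all $j$, so some $u\in S(\theta,0)$ satisfies $|u-u_t|\le Ct$. Replacing $u_t$ by $u$ in the quadratic terms only, and using (7), we get
$$
\mu(t,\theta)\ge U(\theta,tq(\theta,u))-Ct^2\ge p_1(\theta)+tp_2(\theta)-Ct^2 .
$$
Conversely, let $u$ attain $p_2(\theta)$, and choose $u'\in S(\theta,tq(\theta,u))$ with $|u'-u|\le Ct$. Testing $\mu$ with $u'$ gives
$$
\mu(t,\theta)\le U(\theta,tq(\theta,u))+Ct^2=p_1(\theta)+tp_2(\theta)+Ct^2 .
$$
This proves (8).

The function $t^{-2}(\mu-p_1-tp_2)$ is semialgebraic in $(t,\theta)$. By (8), it has a limit $p_3(\theta)$ as $t\downarrow0$. This limit is semialgebraic in $\theta$, and $|p_3|\le C$. □

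**Theorem 3.1** *Let the data be $C^3$. Then $\varphi$ has three derivatives at $x^0$ in every regular direction. Moreover, there is an admissible triple such that*
$$
\varphi^{(j)}(x^0;\bar x)=j!\,p_j(\bar x),\qquad j=1,2,3,
$$
*for all regular $\bar x\in\mathbb S$.*

*Proof* By (4) and Lemma 3.1, each $y^0\in\omega(x^0)$ has an admissible triple that gives the expansion of $\varphi_{y^0}$ in all regular directions. By (5), the coefficients for $\varphi$ form the lexicographic minimum of these finitely many triples.

Take the union of their families of linear forms, and add the differences of the linear pieces of their first components. On each resulting cell, the set of $y^0$ with the least first component is constant. There, the second component is a minimum of a fixed finite family of Lipschitz functions. The first component is continuous, the third is bounded, and all three are semialgebraic. □

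**Remark 3.1** For $C^2$ data, the same argument with $c_j=0$ gives two derivatives. Thus $RMF_{\bar x}$ can replace $URMF_{\bar x}$ in [7, Theorem 4.2]; the values of the derivatives are those in [7, Theorem 4.1].

The next example, patterned on the two parabolas of Gauvin and Tolle [2], shows that the order three is sharp.

**Example 3.1** Let $x^0=0$, $\bar x=1$ and
$$
f=y_2+x^2y_1,\qquad h_1=3y_1^2-2x^3-y_2\le0,\qquad h_2=2x^3-y_1^2-y_2\le0 .
$$
Then $\omega(0)=\{0\}$ and $MFCQ$ holds. Also, $D(z^0)=\{\bar y:\bar y_2=0\}$, and $\Lambda^2=\Lambda$ is the unit simplex. The multiplier $(1,0)$ verifies $SSOSC_{\bar x}$. Eliminating $y_2$, we obtain
$$
\varphi(t)=\min_{y_1}\ \big[y_1^2+2|y_1^2-t^3|+t^2y_1\big].
$$
For $0<t\le1$, the bracket is concave on $|y_1|\le t^{3/2}$ and increases with $|y_1|$ outside this interval. Hence the minimizer is $y_1=-t^{3/2}$, and
$$
\varphi(t)=t^3-t^{7/2}.
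$$
The direction is regular and $URMF_{\bar x}$ holds, but there is no fourth derivative.

## 4 Multiplier Invariance and Fourth-Order Derivatives

**Definition 4.1** The *multiplier invariance condition* $MI_{\bar x}$ holds at $z^0$ iff, for each $\bar y\in\Gamma^*(z^0;\bar x)$, the number $\langle\bar z,\nabla^2L(z^0,\lambda)\bar z\rangle$ does not depend on $\lambda\in\Lambda^2(z^0;\bar x)$.

This condition is trivially true when $\Lambda^2$ is a singleton. It also follows from the analogue of $RMF_{\bar x}$ for the optimal face. The argument is a familiar one; compare [17, Lemma 3.6].

**Lemma 4.1** *Let $\Gamma$ and $\Lambda$ be nonempty. If the vectors (1), taken for $i\in I_0\cup I^*(z^0,\bar x)$, have constant rank near $z^0$, then $MI_{\bar x}$ holds. In particular, it holds for constraints affine in $z$.*

*Proof* Put $H_i(t,y)=h_i(x^0+t\bar x,y)$ for these $i$, and let $\bar y\in\Gamma^*$. By the rank theorem, the common zero set of the $H_i$ contains a $C^2$ curve through $(0,y^0)$ with velocity $(1,\bar y)$. If $\lambda,\lambda'\in\Lambda^2$, then $\lambda-\lambda'$ is supported in $I_0\cup I^*$. The function $\sum(\lambda_i-\lambda_i')H_i$ has zero gradient at $(0,y^0)$ and vanishes on the curve. Differentiating twice along the curve proves the assertion. □

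As in [7], let $\Gamma^2(z^0,\bar z;\bar x)$ be the set of $\bar v$ for which
$$
\langle\nabla_yh_i(z^0),\bar v\rangle+\tfrac12\langle\bar z,\nabla^2h_i(z^0)\bar z\rangle
$$
is zero for $i\in I_0$, and nonpositive for those $i\in I(z^0)$ with $\langle\nabla h_i(z^0),\bar z\rangle=0$. Let $\mathcal O$ consist of all $(y^0,\bar y,\bar v)$ with $y^0\in\omega(x^0)$, $\bar y\in\Gamma$, $\bar v\in\Gamma^2$ and
$$
\langle\nabla f(z^0),\bar z\rangle=\varphi'(x^0;\bar x),\qquad 2\langle\nabla_yf(z^0),\bar v\rangle+\langle\bar z,\nabla^2f(z^0)\bar z\rangle=\varphi''(x^0;\bar x).
$$

**Theorem 4.1** *Let the data be $C^4$, let $\bar x$ be regular, and let $MI_{\bar x}$ hold at $(x^0,y^0)$ for every $y^0\in\omega(x^0)$. Then $\varphi$ has four derivatives at $x^0$ in the direction $\bar x$, and*
$$
\varphi'''(x^0;\bar x)=\inf_{(y^0,\bar y,\bar v)\in\mathcal O}\ \max_{\lambda\in\Lambda^2(z^0;\bar x)}\Big\{\nabla^3L(z^0,\lambda)[\bar z,\bar z,\bar z]+6\langle\bar z,\nabla^2L(z^0,\lambda)(0,\bar v)\rangle\Big\}.\tag{9}
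$$

*Proof* Fix $y^0\in\omega(x^0)$ and adopt the local conventions. By Lemmas 2.2 and 3.1,
$$
\varphi_{y^0}(t)=\alpha_1t+\alpha_2t^2+\alpha_3t^3+o(t^3),\qquad\alpha_1=\alpha_1(\bar x).
$$
The main task is to show that the remainder is $O(t^4)$.

*Step 1: the linearized problems.* For $i=0,\dots,N$, write
$$
h_i(t\bar x,tu)=ta_i(u)+t^2q_i(u)+t^3c_i(u)+O(t^4).
$$
Here $a_i$ is affine with gradient $A_i$, and $q_i$, $c_i$ are polynomials of degrees at most two and three. Uniformly for bounded $u,v,w$,
$$
h_i(t\bar x,tu+t^2v+t^3w)=ta_i(u)+t^2b_i(u,v)+t^3e_i(u,v,w)+O(t^4),\tag{10}
$$
where
$$
b_i=A_iv+q_i(u),\qquad e_i=A_iw+\nabla q_i(u)v+c_i(u).
$$
Call $(u,v)$ *feasible* iff $(a_i,b_i)\le0$ lexicographically for all $i\ge1$. This means that $u\in\Gamma$ and $v\in\Gamma^2$. Define feasible triples $(u,v,w)$ in the same way, using $(a_i,b_i,e_i)$. Lemma 2.1 has two consequences.

(a) Every feasible pair extends to a feasible triple. Indeed, the residual at $tu+t^2v$ is $O(t^3)$. Hence there are feasible points $tu+t^2v+t^3w_t$ with $w_t$ bounded, and any limit point of $w_t$ will do.

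(b) Every feasible triple satisfies $(a_0,b_0,e_0)\ge(\alpha_1,\alpha_2,\alpha_3)$ lexicographically, because its residual is $O(t^4)$.

By the Goldman–Tucker theorem [18], there is a strictly complementary pair $u^\circ\in\Gamma^*$, $\lambda^*\in\Lambda^2$. That is, the support of $\lambda^*$ is $I^*$, and $a_i(u^\circ)<0$ for $i\ge1$ outside $I^*$. Put $Q=q_0+\sum\lambda_i^*q_i$. Then
$$
a_0+\sum\lambda_i^*a_i=\alpha_1,\qquad b_0+\sum\lambda_i^*b_i=Q(u).\tag{11}
$$
Also, $\operatorname{aff}\Gamma^*=\{u:a_i(u)=0,\ i\in I^*\}$. We will use the following observation repeatedly.

(c) If $u\in\Gamma^*$, then $A_i(u^\circ-u)=0$ for $i\in I^*\cup\{0\}$. For every other $i$ with $a_i(u)=0$, one has $A_i(u^\circ-u)=a_i(u^\circ)<0$.

Let $\nu$ be supported in $I^*$ and satisfy $\sum\nu_iA_i=0$. Then $\lambda^*+\varepsilon\nu\in\Lambda^2$ for small $\varepsilon$, so $MI_{\bar x}$ implies
$$
\sum\nu_iq_i=0\quad\text{on }\operatorname{aff}\Gamma^*.\tag{12}
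$$
Consequently, for every $u\in\Gamma^*$, the equations $b_i(u,v)=0$, $i\in I^*$, have a solution $v$. By (c), it can be chosen so that $(u,v)$ is feasible. Then $b_0=Q(u)$ by (11), and (a), (b) give
$$
Q\ge\alpha_2\quad\text{on }\Gamma^*.\tag{13}
$$

*Step 2: location of the solutions.* Let $t$ run through an arbitrary sequence decreasing to zero. We pass to subsequences freely. Let $tu_t$ attain $\varphi_{y^0}(t)$. By Lemma 2.2, we may assume that $u_t\to u^*$.

We have $a_i(u_t)\le O(t)$ for $i\ge1$, and $a_0(u_t)=\alpha_1+O(t)$. By (11), $a_i(u_t)=O(t)$ for $i\in I^*$, and $u^*\in\Gamma^*$. The inequality $f\ge L(\cdot,\lambda^*)$ gives $Q(u^*)\le\alpha_2$. Hence $Q(u^*)=\alpha_2$ by (13).

We may assume that there is $J\subset\{1,\dots,N\}$, containing $I^*$, such that
$$
a_i(u_t)=O(t)\ \ (i\in J),\qquad a_i(u_t)/t\to-\infty\ \ (i\notin J).
$$
Put $T=\{d:A_id=0,\ i\in J\}$. We claim that
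$$
\nabla Q(u_t)d=O(t)\qquad\text{for each }d\in T.\tag{14}
$$

By (4) with $R'>R$, the point $tu_t$ is an unconstrained local minimizer of $[f+K\rho](t\bar x,\cdot)$. It therefore has a multiplier $\lambda^t\ge0$ with $\sum\lambda_i^t\le K$. The constraints outside $J$ are inactive, so $\lambda^t$ is supported in $J$. Stationarity reads
$$
A_0+\sum\lambda_i^tA_i+t\,\nabla\Big(q_0+\sum\lambda_i^tq_i\Big)(u_t)=O(t^2).\tag{15}
$$
Apply (15) to $u^\circ-u^*$. By (c), we get $\lambda_i^t=O(t)$ for $i\notin I^*$. Using (15) again, we obtain $\lambda^t=\lambda^*+\nu^t+O(t)$, where $\nu^t$ is bounded, is supported in $I^*$, and satisfies $\sum\nu_i^tA_i=0$.

Now let $d\in T$. This vector is parallel to $\operatorname{aff}\Gamma^*$, and $u_t$ is within $O(t)$ of this affine space. By (12), $\sum\nu_i^t\nabla q_i(u_t)d=O(t)$. Since also $A_0d=0$, applying (15) to $d$ proves (14).

Consider the polyhedron
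$$
\Pi=\{u\in\Gamma:\ a_i(u)=0\ \ i\in J,\ \ \nabla Q(u)d=0\ \ \forall d\in T\},
$$
and let $\Pi^\circ=\{u\in\Pi:a_i(u)<0,\ i\notin J\}$. The set $\Pi$ lies in $\Gamma^*$ and contains $u^*$. The derivative of $Q$ along $\Pi$ vanishes, so $Q=\alpha_2$ on $\Pi$. By (14) and Hoffman's lemma,
$$
u_t=\hat u_t+tv_t,\qquad\hat u_t\in\Pi,\quad v_t=O(1).
$$
By the choice of $J$, we have $\hat u_t\in\Pi^\circ$ for small $t$.

*Step 3: the lower estimate.* For $u\in\Pi$, define
$$
B(u)=\{v:\ b_i(u,v)=0\ \ i\in I^*,\ \ b_i(u,v)\le0\ \ i\in J\},
$$
$$
E(u,v)=\{w:\ e_i(u,v,w)\le0\ \ i\in I^*\}.
$$
By Step 1, $B(u)\neq\varnothing$. If $u\in\Pi^\circ$ and $v\in B(u)$, then $(u,v)$ is feasible, and $E(u,v)\ne\varnothing$ by (a).

By (c), any $w\in E(u,v)$ can be *corrected*, by adding a multiple of $u^\circ-u$, so that $e_i\le0$ for all $i\in J$. The correction leaves $e_0$ unchanged and keeps bounded families of triples bounded. For $u\in\Pi^\circ$ and $v\in B(u)$, the corrected triple is feasible, with $a_0=\alpha_1$ and $b_0=\alpha_2$. Hence (b) gives
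$$
e_0(u,v,w)\ge\alpha_3\qquad(u\in\Pi^\circ,\ v\in B(u),\ w\in E(u,v)).\tag{16}
$$

By (10), $b_i(\hat u_t,v_t)\le O(t)$ for $i\in J$, and $b_0(\hat u_t,v_t)=\alpha_2+O(t)$. By (11), $b_i(\hat u_t,v_t)=O(t)$ for $i\in I^*$. Hoffman's lemma gives $v_t=\hat v_t+tw_t$, with $\hat v_t\in B(\hat u_t)$ and $w_t$ bounded.

Next, (10) gives $e_i(\hat u_t,\hat v_t,w_t)\le O(t)$ for $i\in I^*$. Thus $w_t=\hat w_t+O(t)$ with $\hat w_t\in E(\hat u_t,\hat v_t)$, and
$$
\varphi_{y^0}(t)=\alpha_1t+\alpha_2t^2+t^3e_0(\hat u_t,\hat v_t,\hat w_t)+O(t^4).\tag{17}
$$
The original sequence was arbitrary, so (16) and (17) imply
$$
\liminf_{t\downarrow0}\,t^{-4}\big(\varphi_{y^0}(t)-\alpha_1t-\alpha_2t^2-\alpha_3t^3\big)>-\infty .
$$
Furthermore, (17) shows that
$$
e_0(\hat u_t,\hat v_t,\hat w_t)\to\alpha_3.\tag{18}
$$

*Step 4: the upper estimate.* Let $(u^*,v^*,w^*)$ be a limit point of the triples in (18). Then $v^*\in B(u^*)$, $w^*\in E(u^*,v^*)$ and $e_0(u^*,v^*,w^*)=\alpha_3$. This triple need not be feasible, since $u^*$ may lie outside $\Pi^\circ$. We therefore perturb it.

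Fix $u^1\in\Pi^\circ$, and put $u_\tau=u^*+\tau(u^1-u^*)$ for $0<\tau\le1$. Then $u_\tau\in\Pi^\circ$, and there is $\beta>0$ such that $a_i(u_\tau)\le-\beta\tau$ for $i\notin J$. Hoffman's lemma gives $v_\tau\in B(u_\tau)$ and $w_\tau\in E(u_\tau,v_\tau)$ within $O(\tau)$ of $v^*$ and $w^*$. Correct $w_\tau$ as in Step 3.

At the point $y=tu_\tau+t^2v_\tau+t^3w_\tau$, the expansion (10) gives
$$
h_i\le O(t^4)\ \ (i\in J),\qquad h_i\le-\beta\tau t+O(t^2)\ \ (i\notin J),
$$
$$
f=\alpha_1t+\alpha_2t^2+(\alpha_3+O(\tau))t^3+O(t^4),
$$
with constants independent of $\tau$. Take $\tau$ to be a sufficiently large constant multiple of $t$. The residual is then $O(t^4)$, and Lemma 2.1 yields, for all small $t$,
$$
\varphi_{y^0}(t)\le\alpha_1t+\alpha_2t^2+\alpha_3t^3+O(t^4).
$$

*Step 5: conclusion.* The quotient
$$
t^{-4}\big(\varphi_{y^0}(t)-\alpha_1t-\alpha_2t^2-\alpha_3t^3\big)
$$
is bounded. By Remark 2.1, it differs by $o(1)$ from a semialgebraic function, so it converges. By (5), $\varphi$ has four derivatives.

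By (b) and (18), $\alpha_3$ is the infimum of $e_0$ over the feasible triples with $(a_0,b_0)=(\alpha_1,\alpha_2)$. For any feasible pair with these values, (11) and (13) give $b_i=0$ for $i\in I^*$. Minimizing $e_0$ over its feasible extensions $w$ is a linear program, which is consistent by (a).

The dual feasible set of this program consists of the multipliers supported in $\{i:a_i=b_i=0\}$. This is exactly $\Lambda^2$. The value of the program is therefore
$$
\max_{\lambda\in\Lambda^2}\Big[\nabla\Big(q_0+\sum\lambda_iq_i\Big)(u)\,v+c_0(u)+\sum\lambda_ic_i(u)\Big],
$$
which is one sixth of the maximum in (9). By (5), (a) and (b), the points $y^0$ occurring in $\mathcal O$ are exactly those with $(\alpha_1,2\alpha_2)=(\varphi',\varphi'')$. Minimizing over these points proves (9). □

**Corollary 4.1** *Let the data be $C^4$, and let $\omega(x)$ be nonempty and uniformly bounded near $x^0$. Suppose that, at every $y^0\in\omega(x^0)$, there is a unique multiplier $\lambda$, and $\nabla^2_{yy}L(z^0,\lambda)$ is positive on $D(z^0)\setminus\{0\}$. Then $\varphi$ has four derivatives in every direction, and (9) holds.*

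*Proof* A nonempty bounded multiplier set implies $MFCQ$, and uniqueness implies $MI_{\bar x}$. □

**Example 4.1** Let $x^0=0$, $\bar x=1$, $F(x)=\mathbb R^2_+$ and
$$
f=(y_1+y_2-x)^2+y_1^3-3x^3y_1 .
$$
Then $\omega(0)=\{0\}$, the constraint gradients are linearly independent, and the multiplier is zero. The Hessian form $2(\bar y_1+\bar y_2)^2$ is positive on $D(z^0)\setminus\{0\}=\mathbb R_+^2\setminus\{0\}$. For $0<t\le1$, the solution is $(t^{3/2},\,t-t^{3/2})$, and
$$
\varphi(t)=-2t^{9/2}.
$$
Thus the order four is sharp in Theorem 4.1 and Corollary 4.1.

**Example 4.2** In Example 3.1, the set $\mathcal O$ is given by $y^0=0$, $\bar y=0$, $\bar v_2=0$. The right side of (9) equals $12$, whereas $\varphi'''(0;1)=6$. Hence $MI_{\bar x}$ cannot be omitted from Theorem 4.1, either for the fourth derivative or for the formula.

## 5 Dependence of the Derivatives on the Direction

We now show that Theorem 3.1 lists all the restrictions on the first three derivatives.

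**Lemma 5.1** *Let $\gamma$ be a bounded semialgebraic function on $\mathbb S$. There is a Lipschitz semialgebraic function $e$ on $\mathbb R\times\mathbb R^n$ such that, for each $\theta\in\mathbb S$, one has $e(t,\theta)=t\gamma(\theta)$ for all small $t\ge0$.*

*Proof* Put $\Theta_0=\mathbb S$. For $\theta\in\Theta_k$, define
$$
K_k(\theta)=\sup_{\theta'\in\Theta_k\setminus\{\theta\}}\frac{|\gamma(\theta')-\gamma(\theta)|}{|\theta'-\theta|},
$$
with $\sup\varnothing=0$. Let $\Theta_{k+1}=\{\theta\in\Theta_k:K_k(\theta)=\infty\}$.

Outside a subset of smaller dimension, $\Theta_k$ is locally a $C^1$ manifold on which $\gamma$ is $C^1$ [14]. Since $\gamma$ is bounded, $K_k$ is finite at such points. Hence the dimensions of the semialgebraic sets $\Theta_k$ decrease strictly until the sets are empty.

Let $Y$ consist of all $(t,\theta)$ such that, for some $k$,
$$
\theta\in\Theta_k\setminus\Theta_{k+1},\qquad 0\le t\le(1+K_k(\theta))^{-1}.
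$$
Given two points of $Y$, label them so that $\theta\in\Theta_k\setminus\Theta_{k+1}$ and $\theta'\in\Theta_k$. Then
$$
|t\gamma(\theta)-t'\gamma(\theta')|\le|\theta-\theta'|+|t-t'|\sup|\gamma| .
$$
Thus $e(t,\theta)=t\gamma(\theta)$ is Lipschitz on $Y$, with some constant $C$. McShane's extension $\zeta\mapsto\inf_{\zeta'\in Y}[e(\zeta')+C|\zeta-\zeta'|]$ is Lipschitz and semialgebraic. □

The next lemma is a standard consequence of Hironaka's theorem [19]. We use that theorem in the following form: for an irreducible real algebraic set $X$, there is a proper regular map from a nonsingular real algebraic set to $X$ whose image contains all nonsingular points of $X$.

**Lemma 5.2** *Every nonempty compact semialgebraic set in $\mathbb R^k$ is the projection onto the first $k$ coordinates of a compact set*
$$
V=\{v\in\mathbb R^d:\pi_1(v)=\dots=\pi_s(v)=0\},
$$
*where the $\pi_l$ are polynomials of degree at most two. They can be chosen so that, on each bounded set, $d(v,V)\le C\max_l|\pi_l(v)|$ for some $C$.*

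*Proof* By the finiteness theorem [14, Theorem 2.7.2], the given set is a finite union of sets defined by nonstrict polynomial inequalities. Introducing squared slack variables, we write each of them as a projection of a compact algebraic set.

Apply Hironaka's theorem to the irreducible components, then to their singular sets, and so on. Replace the resulting maps by their graphs. The given set becomes the projection of finitely many compact nonsingular algebraic sets. Place these in one space, at distinct values of an additional coordinate, and let $V$ be their union.

The set $V$ is a compact manifold, possibly with components of different dimensions. The generators $\pi=(\pi_l)$ of its ideal satisfy $\ker\nabla\pi(v)=T_vV$ on $V$. These properties persist when monomials are introduced as new coordinates, each defined by a quadratic equation. This reduces all degrees to at most two.

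If $v$ is close to $V$ and $\hat v$ is its Euclidean projection onto $V$, then $v-\hat v\perp T_{\hat v}V$. Hence
$$
|\pi(v)|\ge c|v-\hat v|-O(|v-\hat v|^2)
$$
with a uniform $c>0$. Away from $V$, the bound follows by compactness. □

**Lemma 5.3** *Let $\Theta\subset\mathbb S$ be a nonempty compact semialgebraic set contained in one facet of the unit cube. Let $\chi$ be Lipschitz and semialgebraic on $[0,1]\times\Theta$. Then there is a function $G(x,y)$, which is a maximum of finitely many polynomials of degree at most two vanishing at the origin, such that*
$$
\min_yG(t\theta,y)=t^2\chi(t,\theta)\qquad\text{for }\theta\in\Theta\text{ and small }t>0 .
$$
*Among these polynomials are $\pm y_k-Rr(x)$ for all $k$, where $R$ is a constant and $r$ is linear.*

*Proof* Let $r(x)=\pm x_i$ be the linear form equal to one on the facet. Apply Lemma 5.2 to the graph of $\chi$. Write $v=(v_0,v',v_*,\dots)$, where $(v_0,v',v_*)$ corresponds to $(t,\theta,\chi)$, and split $y$ in the same way. Choose $R$ such that $|v|\le R-1$ on $V$.

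Let $\tilde\pi_l(r,y)=r^2\pi_l(y/r)$, which is a quadratic form. With $r=r(x)$, define
$$
G(x,y)=\max\Big\{|y|-Rr,\ \ ry_*+M\max\big(\max_l|\tilde\pi_l(r,y)|,\ |y_0-r^2|,\ |y'-x|\big)\Big\}.
$$
Let $x=t\theta$ and $y=tv$, where $0<t\le1$ and $t\sup|\chi|\le1$. If $|v|>R+1$, the first entry exceeds $t\ge t^2\chi(t,\theta)$.

If $|v|\le R+1$, take a nearest point $\hat v\in V$. Since $\hat v_*=\chi(\hat v_0,\hat v')$, Lemma 5.2 and the Lipschitz property of $\chi$ give
$$
\chi(t,\theta)\le v_*+M\max\big(\max_l|\pi_l(v)|,\ |v_0-t|,\ |v'-\theta|\big)
$$
for a sufficiently large constant $M$. Hence the second entry is at least $t^2\chi(t,\theta)$.

Finally, take $v\in V$ lying over $(t,\theta,\chi(t,\theta))$. The second entry then equals $t^2\chi(t,\theta)$, and the first is at most $-t$. □

**Theorem 5.1** *For functions $p_1,p_2,p_3$ on $\mathbb S$, the following are equivalent.*

1. *The triple $(p_1,p_2,p_3)$ is admissible.*
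2. *There is a problem with $C^3$ data for which every direction is regular and $\varphi^{(j)}(x^0;\cdot)=j!\,p_j$ on $\mathbb S$, $j=1,2,3$.*

*In the second assertion, one can require a linear objective, constraints of degree at most two, $MFCQ$ at every feasible point, and $D(z^0)=\{0\}$ at every solution of $P(x^0)$.*

*Proof* Theorem 3.1 shows that the second assertion implies the first. Conversely, let the triple be admissible, and put
$$
\Psi(t,\theta)=tp_1(\theta)+t^2p_2(\theta)+t^3p_3(\theta).
$$
Add the forms $x_i$ and $x_i\pm x_j$ to the family in Definition 3.1. For each nonzero cell $\sigma$, the set $\Theta_\sigma=\operatorname{cl}\sigma\cap\mathbb S$ then lies in one facet of the cube. Write
$$
\sigma=\{x:\ \ell(x)>0\ \ \ell\in\mathcal P_\sigma,\ \ \ell(x)=0\ \ \ell\in\mathcal Z_\sigma\}.
$$
Let $\ell_\sigma$ be a linear form equal to $p_1$ on $\Theta_\sigma$. Let $p_{2,\sigma}$ be the continuous extension of $p_2$ from $\sigma\cap\mathbb S$ to $\Theta_\sigma$.

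Take $e$ from Lemma 5.1 with $\gamma=p_3$. Apply Lemma 5.3 to
$$
\chi_\sigma(t,\theta)=p_{2,\sigma}(\theta)+e(t,\theta)
$$
to obtain a function $G_\sigma$. By appending zero coordinates to the sets $V$, we may use the same vector $y$ for all cells. Define
$$
\tilde G_\sigma(x,y)=\ell_\sigma(x)+\max\Big\{G_\sigma(x,y),\ \max_{\ell\in\mathcal P_\sigma}K\big(\langle x,x\rangle-\ell(x)\big),\ \max_{\ell\in\mathcal Z_\sigma}K\big(|\ell(x)|-\langle x,x\rangle\big)\Big\},
$$
where $K$ is larger than $\sup|p_2|$ and all $\sup|\chi_\sigma|$. Fix $\theta\in\mathbb S$ and let $t>0$ be small. There are three cases.

- If $\theta\in\sigma$, the added entries are at most $-Kt^2$. Hence $\min_y\tilde G_\sigma(t\theta,y)=\Psi(t,\theta)$.
- If $\theta\in\operatorname{cl}\sigma\setminus\sigma$, some $\ell\in\mathcal P_\sigma$ vanishes at $\theta$. Hence $\tilde G_\sigma(t\theta,y)\ge tp_1(\theta)+Kt^2>\Psi(t,\theta)$ for all $y$.
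- If $\theta\notin\operatorname{cl}\sigma$, let $\Delta(\theta)>0$ be the largest violation of the relations defining $\operatorname{cl}\sigma$. The homogeneous extension of $p_1-\ell_\sigma$ is Lipschitz and vanishes on $\operatorname{cl}\sigma$. By Hoffman's lemma, $\ell_\sigma(\theta)+K\Delta(\theta)>p_1(\theta)$ once $K$ is large enough, independently of $\theta$. Again, $\tilde G_\sigma(t\theta,y)>\Psi(t,\theta)$ for all $y$.

Now take $x^0=0$, and consider the following problem in the variables $(y,\xi,\eta)$:
$$
\eta\to\inf,\qquad \xi_\sigma^2=\xi_\sigma,\quad \tilde G_\sigma(x,y)\le\eta+1-\xi_\sigma\ \ \text{for all }\sigma,\qquad\sum_\sigma\xi_\sigma\ge\tfrac12 .
$$
Each constraint involving $\tilde G_\sigma$ is written as finitely many inequalities of degree at most two.

At least one $\xi_\sigma$ equals one, so $\varphi(t\theta)\ge\Psi(t,\theta)$ for small $t$. For the reverse inequality, set $\xi_\sigma=1$ only for the cell containing $\theta$, and take the minimizer $y=O(t)$ from Lemma 5.3. The constraints belonging to the other cells are then slack. Thus $\varphi(t\theta)=\Psi(t,\theta)$ for small $t$.

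Feasibility implies $\eta\ge|y|-C|x|$, so solutions exist and are uniformly bounded near $x=0$. At $x=0$, they are given by $y=0$, $\eta=0$ and any nonzero binary $\xi$.

The equality gradients are linearly independent, and the last inequality is never active. Increasing $\eta$ strictly decreases all the other inequality functions. Hence $MFCQ$ holds at every feasible point. A critical direction at a solution of $P(0)$ satisfies $\bar\xi=0$ and $|\bar y|\le\bar\eta\le0$, so it is zero. Therefore $SSOSC_{\bar x}$ holds vacuously, and every direction is regular. □

For instance, $\varphi'(x^0;\cdot)$ and $\varphi''(x^0;\cdot)$ can vanish identically while $\varphi'''(x^0;\cdot)$ is, on $\mathbb S$, the characteristic function of any prescribed semialgebraic set.

## 6 Conclusions

For sufficiently smooth data, the hypotheses of [7, Theorem 4.1] guarantee exactly three directional derivatives of the value function. The uniform condition $URMF_{\bar x}$ does not raise this number. Multiplier invariance, and in particular constant rank on the optimal face, raises it to exactly four and gives formula (9) for the third derivative. When the data are $C^3$ and all directions are regular, the possible triples of the first three derivatives are exactly those described by Definition 3.1.

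Multiplier invariance is a sufficient condition, and we do not claim that it is necessary for a given problem. Without it, our expression for the third derivative is the limit in Lemma 3.1, which depends only on the cubic Taylor polynomials of the data at the solutions. The construction in Theorem 5.1 gives no bound on the number of variables.

## References

1. Demyanov, V.F.: Minimax: Differentiability in Directions. Leningrad University Publ., Leningrad (1974)
2. Gauvin, J., Tolle, J.W.: Differential stability in nonlinear programming. SIAM J. Control Optim. **15**, 294–311 (1977)
3. Gauvin, J., Janin, R.: Directional behaviour of optimal solutions in nonlinear mathematical programming. Math. Oper. Res. **13**, 629–649 (1988)
4. Shapiro, A.: Sensitivity analysis of nonlinear programs and differentiability properties of metric projections. SIAM J. Control Optim. **26**, 628–645 (1988)
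5. Auslender, A., Cominetti, R.: First and second order sensitivity analysis of nonlinear programs under directional constraint qualification conditions. Optimization **21**, 351–363 (1990)
6. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
7. Bondarevsky, V., Leschov, A., Minchenko, L.: Value functions and their directional derivatives in parametric nonlinear programming. J. Optim. Theory Appl. (2015). doi:10.1007/s10957-015-0814-9
8. Minchenko, L., Tarakanov, A.N.: On second order derivatives of value functions. Optimization **64**, 389–407 (2015)
9. Bai, K., Ye, J.J.: Directional derivative of the value function for parametric set-constrained optimization problems. arXiv:2311.03604 (2023)
10. Khatana, B., Panda, G.: Second order directional derivative of optimal solution function in parametric programming problem. Optimization Online (2025)
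11. Coulomb, J.-M., Filar, J.A., Szczechla, W.: Asymptotic analysis of perturbed mathematical programs. J. Math. Anal. Appl. **251**, 132–156 (2000)
12. Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Math. Program. Stud. **14**, 206–214 (1981)
13. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
14. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
15. Andreani, R., Haeser, G., Schuverdt, M.L., Silva, P.J.S.: Two new weak constraint qualifications and applications. SIAM J. Optim. **22**, 1109–1135 (2012)
16. Kruger, A.Y., Minchenko, L., Outrata, J.V.: On relaxing the Mangasarian–Fromovitz constraint qualification. Positivity **18**, 171–189 (2014)
17. Andreani, R., Haeser, G., da Rosa, M., Silveira, T.P.: Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming. arXiv:2612.11373 (2026)
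18. Goldman, A.J., Tucker, A.W.: Theory of linear programming. In: Linear Inequalities and Related Systems, pp. 53–97. Princeton University Press, Princeton (1956)
19. Hironaka, H.: Resolution of singularities of an algebraic variety over a field of characteristic zero, I, II. Ann. Math. **79**, 109–326 (1964)
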